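# On the Price of Strong Convexity: A Removal Lemma for Variational Inference in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a pairwise Markov network with bounded degree, bounded edge potentials and a fixed number of labels. We show that the smallest error of any $\kappa$-strongly convex variational method, in the worst case over the potentials, is governed by the number of nodes that must be deleted to make the *exact* free energy $\kappa$-strongly convex. Each quantity bounds the other, up to an arbitrarily small fixed loss in the modulus and factors that do not depend on the graph or its size. Pruning the graph and then running exact inference is therefore optimal, in this sense, among all strongly convex methods, tractable or not.

## 1 Introduction

A variational method estimates the marginals of a graphical model by minimizing a surrogate for its free energy. Whoever designs the surrogate also chooses how curved it is, in the following sense.

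**Definition 1.** A function $\varphi$ on a convex set is $\kappa$-*strongly convex* if $\varphi(s)-\frac{\kappa}{2}\|s\|_2^2$ is convex. We call $\kappa$ the *modulus*.

A large modulus makes predictions insensitive to perturbations of the potentials. Wainwright [22] used this stability to explain why learning with an approximate free energy can be beneficial, and London et al. [17] derived generalization bounds from stable inference. London, Huang and Getoor [15] asked which methods have a modulus that does not decay with the size of the graph. They showed that counting numbers can be tuned to reach any prescribed modulus, and left open how much accuracy this costs. The relation between convexity and accuracy has also been studied experimentally [14, 16, 18].

We answer this question for all methods at once, in pairwise networks with bounded degree, bounded edge potentials and a fixed number of labels. Let $\mathrm{err}(\kappa)$ be the smallest worst-case total squared error in the node marginals that a $\kappa$-strongly convex method can achieve. Let $\mathrm{del}(\kappa)$ be the smallest number of nodes whose deletion makes the exact free energy $\kappa$-strongly convex. For $0<\kappa'<\kappa\le 2$, where $2$ is the modulus of a single node, we prove

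$$c\cdot \mathrm{del}(\kappa')\;\le\;\mathrm{err}(\kappa)\;\le\;C\cdot \mathrm{del}(\kappa).$$

The constants depend on the moduli and on the three bounds above, but not on the graph. The same holds for the error in the log-partition function.

The lower bound is the main result. Suppose that a stable approximation on $n$ nodes has total error $o(n)$. This says nothing directly about the derivatives of the true marginals. Nevertheless, one set of $o(n)$ nodes accounts for all of their excess sensitivity. Once that set is deleted, the largest eigenvalue of the true covariance matrix is bounded for every choice of node potentials, by nearly the approximation's own constant. We call this a *removal lemma*, by analogy with extremal graph theory.

We derive three consequences under the same assumptions. First, we characterize the families of models that have asymptotically exact approximations with constant modulus. Second, on homogeneous models, raising the modulus by any fixed amount above that of exact inference costs a constant error per node. Third, Gibbs sampling matches the worst-case accuracy of every $\kappa$-strongly convex method, up to a factor depending on $\kappa$ and a term that decays exponentially with the running time.

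Cutting a graph in order to approximate inference is a known technique [e.g., 12], and our upper bound is an easy instance of it. To our knowledge, no converse was known. Pinning lemmas [19, 21] also remove correlations using few nodes, but they control an average correlation in a single distribution. The theory of spectral independence [1, 2, 8, 9] starts from a bound on the exact covariance, and recent results on locality of the free energy [20] start from a spectral condition on the interactions. We use tools from the former theory, but for us the covariance bound is the conclusion.

## 2 Background and Notation

Fix integers $\Delta,k\ge2$ and a number $\beta>0$. All constants may depend on these three parameters and on the other numerical parameters of the statement in which they appear. They never depend on the model. Unmarked norms are 2-norms.

A *model* is a graph $G\triangleq(V,E)$ with $n$ nodes and maximum degree at most $\Delta$, together with a nonempty set $\Theta_e\subseteq[-\beta,\beta]^{k\times k}$ for each edge. An *input* is a pair $\theta=(h,J)$ of node potentials $h\in\mathbb R^{V\times k}$ and edge potentials $J\in\prod_e\Theta_e$. Singleton sets $\Theta_e$ describe fixed interactions. Larger sets let the edge potentials depend on observations.

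We identify the $k$ labels with the standard basis vectors of $\mathbb R^k$. An input defines the distribution

$$p_\theta(y)\triangleq\exp\Big(h\cdot y+\sum_{\{v,w\}\in E}J_{vw}(y_v,y_w)-\Phi(\theta)\Big),$$

where $\Phi$ is the log-partition function. For $Y\sim p_\theta$, let $m(\theta)\triangleq\mathbb E\,Y$ be the node marginals and $\Sigma(\theta)$ the covariance matrix of $Y$.

The *exact free energy* of a vector $\tau$ of node marginals is

$$F_J(\tau)\triangleq\min\Big\{-H(q)-\mathbb E_q\sum_{\{v,w\}\in E}J_{vw}(Y_v,Y_w)\;:\;\mathbb E_qY=\tau\Big\},$$

where $q$ ranges over distributions on labelings and $H$ is entropy. A *$\kappa$-strongly convex method* replaces each $F_J$ by an arbitrary closed, proper, $\kappa$-strongly convex function $\tilde F_J$ of the node marginals. It returns

$$\tilde\Phi(\theta)\triangleq\max_\tau\;h\cdot\tau-\tilde F_J(\tau)$$

and the maximizer $\tilde m(\theta)$. Its *marginal error* is $\|\tilde m(\theta)-m(\theta)\|^2$, and its *log-partition error* is $|\tilde\Phi(\theta)-\Phi(\theta)|$. Both are totals over the graph. We do not require the method to be tractable.

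This definition includes the usual construction, which maximizes $\theta\cdot\tilde\mu+\Psi(\tilde\mu)$ over the local polytope $\tilde{\mathcal M}$ of consistent node and edge pseudomarginals. If $-\Psi$ is closed and $\kappa$-strongly convex, then optimizing out the edge pseudomarginals gives a $\kappa$-strongly convex method.

**Fact 1** ([13, 23]). *For fixed $J$, the function $h\mapsto\Phi(h,J)$ has gradient $m$, Hessian $\Sigma$ and convex conjugate $F_J$. Every vector of positive node marginals equals $m(h,J)$ for some $h$. A closed, proper, convex function is $\kappa$-strongly convex if and only if its conjugate has a $(1/\kappa)$-Lipschitz gradient.*

In particular, $\tilde m=\nabla_h\tilde\Phi$ is $(1/\kappa)$-Lipschitz in $h$.

For $W\subseteq V$, the *submodel on $W$* consists of the nodes in $W$ and the edges between them. Its *susceptibility*, $\chi(W)$, is the supremum of the spectral norm of its covariance matrix over all of its inputs. We set $\chi(\emptyset)=0$. By Fact 1, the submodel's exact free energy is $\kappa$-strongly convex for every $J$ if and only if $\chi(W)\le1/\kappa$. A single node has susceptibility $1/2$, so we consider moduli $\kappa\le2$.

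## 3 Pruning

To *prune* a set $B$ of nodes is to drop every edge that meets $B$. Exact inference in the pruned model is then an approximate method for the original one. The following quantity measures how much pruning a given modulus requires.

**Definition 2.** The *deletion number* of a model is

$$\mathrm{del}(\kappa)\triangleq\min\{|B| : B\subseteq V,\ \chi(V\setminus B)\le1/\kappa\}.$$

The set $B$ is chosen once and must serve for all inputs.

**Theorem 1.** *Fix $0<\kappa'<\kappa\le2$. There are constants $c>0$ and $M<\infty$, depending only on $\kappa,\kappa',\Delta,k,\beta$, such that the following hold for every model.*

*(a) Pruning a set that attains $\mathrm{del}(\kappa)$ gives a $\kappa$-strongly convex method. On every input, its marginal error is at most $(4\beta\Delta/\kappa)\,\mathrm{del}(\kappa)$ and its log-partition error is at most $\beta\Delta\,\mathrm{del}(\kappa)$.*

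*(b) There are three inputs with $\|h\|_\infty\le M$ such that every $\kappa$-strongly convex method has marginal error at least $c\,\mathrm{del}(\kappa')$ on one of them, and log-partition error at least $c\,\mathrm{del}(\kappa')$ on one of them.*

The proof is in Appendix A. The obstacle in part (b) is that a large eigenvalue of $\Sigma$ might persist only under tiny changes of the potentials, in which case an approximation could smooth it away cheaply. We pass to a *minimal* submodel whose susceptibility is too large. Minimality keeps its susceptibility bounded, so it mixes rapidly and its covariance is nearly local. Inside it we find a set $U$ whose excess variance survives perturbations of constant size at every node. Smoothing away this variance costs error proportional to $|U|$. A maximal family of nonadjacent such sets yields both the hard inputs and the set to delete.

The lower bound on marginal error uses only the Lipschitz property. It therefore applies to any predictor that is $(1/\kappa)$-Lipschitz in $h$ on the box $\|h\|_\infty\le M$, whether or not it is variational.

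One cannot in general take $\kappa'=\kappa$. Consider $n/2$ disjoint edges, each with exact modulus $\kappa-\delta$. Then $\mathrm{del}(\kappa)=n/2$, however small $\delta$ is. Yet adding $\frac\delta2\|\tau\|^2$ to $F_J$ gives a $\kappa$-strongly convex method with errors $\mathrm O(\delta n)$.

London et al. [15] work with a single surrogate entropy whose negative is strongly convex in the node and edge coordinates jointly. The upper bound holds in this form too, with a smaller constant modulus. Let $\mu(\theta)$ denote the true node and edge marginals.

**Proposition 1.** *For each $\kappa\in(0,2]$ there are constants $\kappa_0>0$ and $C$ with the following property. Every model has a surrogate $\Psi:\tilde{\mathcal M}\to\mathbb R$, independent of the input, such that $-\Psi$ is closed and $\kappa_0$-strongly convex, and*

$$\|\tilde\mu(\theta)-\mu(\theta)\|^2+|\tilde\Phi(\theta)-\Phi(\theta)|\le C\,\mathrm{del}(\kappa)\qquad\text{for all inputs }\theta.$$

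Together with Theorem 1(b), this identifies when a constant modulus is compatible with vanishing error per node.

**Corollary 1.** *For a sequence of models with fixed $\Delta,k,\beta$ and $n\to\infty$, the following are equivalent.*

1. *For some constant $\kappa>0$, there are surrogates with $-\Psi$ closed and $\kappa$-strongly convex whose worst-case marginal error is $o(n)$.*
2. *For some constant $\kappa'>0$, $\mathrm{del}(\kappa')=o(n)$.*

Pruning is cheap only if the instability is confined to a small part of the graph, and symmetry prevents this. Call a model *homogeneous* if the automorphisms of $G$ that preserve the sets $\Theta_e$ act transitively on $V$. A toroidal grid with tied edge potentials is an example.

**Proposition 2.** *Fix $0<\kappa'<\kappa\le2$. There is a constant $c>0$ such that, for every homogeneous model, either the exact free energy is $\kappa'$-strongly convex for every $J$, or every $\kappa$-strongly convex method has worst-case marginal and log-partition errors at least $cn$.*

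Both propositions are proved in Appendix D.

## 4 Gibbs Sampling

Theorem 1 does not give an efficient way to find the pruned set. Its existence is enough, however, to control a standard algorithm run on the *unpruned* model.

Let $\lambda_v(a)\propto e^{h_v(a)}$ be the distribution of node $v$ in the absence of edges. The *Gibbs sampler* starts from independent labels $Y_v\sim\lambda_v$. At the rings of independent rate-one Poisson clocks, it resamples each node given its neighbors. Running it until time $T$ takes $Tn$ updates on average. Let $q_T$ be its distribution at time $T$, and let $m_T(\theta)$ be the node marginals of $q_T$.

**Proposition 3.** *For each $\kappa\in(0,2]$ there are constants $C$ and $M$ with the following property. Suppose that a model has a $\kappa$-strongly convex method whose marginal error is at most $\varepsilon$ on all inputs with $\|h\|_\infty\le M$. Then, for every input and every $T\ge0$,*

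$$\|m_T(\theta)-m(\theta)\|^2\le C\big(\varepsilon+ne^{-T/C}\big)\qquad\text{and}\qquad D(q_T\|p_\theta)\le\beta\Delta n\,\exp\big(-Te^{-C(1+\varepsilon)}\big),$$

*where $D$ is relative entropy. The same holds if $\varepsilon$ bounds the log-partition error instead.*

The proof is in Appendix D. After $\mathrm O(n\log n)$ updates, the sampler's marginals have error $\mathrm O(1+\varepsilon)$. Estimating them from $R$ independent runs adds at most $n/R$ to the expected error. If $\varepsilon=\mathrm O(\log n)$, then the whole distribution converges in polynomial time.

El Alaoui et al. [10] showed how to turn an accurate, stable estimator of the marginals into a sampler, by evaluating the estimator repeatedly. Proposition 3 never evaluates the method, and needs only that one exists.

The sampler also has the 1-norm stability, or *collective stability*, used in [17]. Suppose that two inputs differ only at a set $S$ of nodes and on edges inside $S$. Run both samplers with the same randomness. The set of nodes that lie in $S$ or disagree grows at a rate of at most $\Delta$ times its size, so

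$$\|m_T(\theta)-m_T(\theta')\|_1\le2e^{\Delta T}|S|.$$

Under the hypothesis of Proposition 3, we thus obtain a predictor with error $C\varepsilon+\delta n$ whose 1-norm stability is polynomial in $1/\delta$ and independent of $n$.

## 5 Conclusion

For pairwise networks with bounded degree, bounded edge potentials and a fixed label set, the worst-case price of a fixed modulus is the number of nodes that must be deleted to obtain it exactly, up to constant factors and a small loss in the modulus.

The result has three limitations. It determines how the error depends on the model, but not sharply how it depends on $\kappa$: for $\kappa'=\kappa/2$, our bound on $1/c$ is a tower of exponentials of fixed height in $1/\kappa$. It concerns worst-case inputs, so a method may do better on a particular data distribution. Finally, we do not know whether a near-optimal set of nodes to prune can be found efficiently.

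## A Proof of Theorem 1

We write $p$ for $p_\theta$ when the input is clear, and $Y_{-S}$ for the labels outside $S$. Let $b\triangleq e^{2\beta\Delta}$. The following three facts are used throughout.

**Fact 2.** *For every node $v$ and label $a$, $\;b^{-1}\lambda_v(a)\le p(Y_v=a\mid Y_{-v})\le b\,\lambda_v(a)$.*

This holds because the edges at $v$ contribute at most $\beta\Delta$, in absolute value, to the exponent. By averaging, the bounds also hold when we condition on fewer labels.

**Fact 3.** *Let $U\subseteq W$. Conditioning the submodel on $W$ on the labels of $W\setminus U$ gives the submodel on $U$ with shifted node potentials. Moreover, $\chi(U)\le\chi(W)$.*

For the inequality, observe that every input on $U$ arises from such a conditioning, and that conditioning is a limit of inputs with large node potentials.

**Fact 4.** *In the submodel on $W$, every distribution $q$ with node marginals $\tau$ satisfies*

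$$D(q\|p)\ge F_J(\tau)-h\cdot\tau+\Phi(\theta),\qquad\text{and hence}\qquad\|\tau-m\|^2\le2\chi(W)\,D(q\|p).$$

The first inequality follows from the definition of $F_J$. Its right side is $(1/\chi(W))$-strongly convex and has minimum $0$ at $\tau=m$, which gives the second.

**Proof** [Theorem 1(a)] Let $p^B$, $m^B$ and $\Phi^B$ refer to the model with $B$ pruned, and put $\omega\triangleq2\beta\Delta|B|$. The dropped edges contribute at most $\omega/2$, in absolute value, to the exponent. Therefore

$$|\Phi-\Phi^B|\le\omega/2,\quad\text{and}\quad\log(p/p^B)\text{ lies in an interval of length }\omega\text{ that contains }0.\tag{1}$$

Let $B$ attain $\mathrm{del}(\kappa)$. The pruned model consists of the submodel on $V\setminus B$ and some isolated nodes, so its susceptibility is at most $\max\{1/\kappa,1/2\}=1/\kappa$. Its exact free energy is thus a $\kappa$-strongly convex method. Fact 4 gives $\|m-m^B\|^2\le(2/\kappa)D(p\|p^B)\le2\omega/\kappa$. ■

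Part (b) rests on two lemmas, which are proved in Appendix B. The first says that a large susceptibility is always witnessed by a direction that is spread over a constant fraction of some submodel.

**Lemma 1.** *For all $L,\gamma>0$ there are constants $c_0>0$ and $\bar L$ with the following property. If $\chi(W)>L+4\gamma$, then there are a nonempty set $U\subseteq W$ with $\chi(U)\le\bar L$, an input for the submodel on $U$, and a vector $u\in\mathbb R^{U\times k}$, such that*

$$\max_v\|u_v\|\le1,\qquad\|u\|^2\ge c_0|U|,\qquad\mathrm{Var}(u\cdot Y)\ge(L+2\gamma)\|u\|^2.\tag{2}$$

The second says that such a witness survives perturbations that are small on average. For node potentials $h$ and $h'$, with single-node distributions $\lambda_v$ and $\lambda'_v$, define

$$d(h,h')\triangleq\sum_v\|\lambda_v-\lambda'_v\|_1.$$

**Lemma 2.** *For all $\bar L,\xi>0$ there is a constant $C_0$ with the following property. If $\chi(U)\le\bar L$ and $\max_v\|u_v\|\le1$, then any two inputs $(h,J)$ and $(h',J)$ for the submodel on $U$ satisfy*

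$$\big|\mathrm{Var}_h(u\cdot Y)-\mathrm{Var}_{h'}(u\cdot Y)\big|\le\xi|U|+C_0\,d(h,h').$$

**Proof** [Theorem 1(b)] Let $L\triangleq1/\kappa$, and define $\gamma$ by $L+4\gamma=1/\kappa'$. Take $c_0$ and $\bar L$ from Lemma 1, and take $C_0$ from Lemma 2 with $\xi\triangleq\gamma c_0/2$.

*Packing witnesses.* Start with $W=V$. While $\chi(W)>1/\kappa'$, apply Lemma 1 to $W$, and remove from $W$ the resulting set together with all of its neighbors. Let $U$ be the union of the sets produced by the lemma. At most $(\Delta+1)|U|$ nodes are removed in all, so

$$\mathrm{del}(\kappa')\le(\Delta+1)|U|.\tag{3}$$

If $U$ is empty, there is nothing to prove. Otherwise, the sets are disjoint and no edge joins two of them, so they are independent in the submodel on $U$. Hence $\chi(U)\le\bar L$. Concatenating their inputs and vectors gives an input $(h^\star,J)$ on $U$ and a vector $u$ that satisfy Equation 2.

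*Embedding them with bounded potentials.* Extend $u$ by zero to $V$, and extend $J$ by arbitrary elements of the remaining sets $\Theta_e$. Adding a constant to $h^\star_v$ does not change the distribution, so we may assume $\max_a h_v^\star(a)=0$. For a number $M_0$ chosen below, let $\bar h_v(a)\triangleq\max\{h^\star_v(a),-M_0\}$. With $e_1$ denoting the first label, define

$$h_v\triangleq\begin{cases}\bar h_v-\sum_{w\notin U,\ \{v,w\}\in E}J_{vw}(\cdot,e_1)&\text{if }v\in U,\\ M_0\,e_1&\text{if }v\notin U.\end{cases}$$

Consider the full model with input $(h+tu,J)$. Given $Y_{-U}$, the labels in $U$ follow the submodel on $U$ with random node potentials $h'$. We have $h'_v=\bar h_v+tu_v$ unless some neighbor of $v$ outside $U$ has a label other than $e_1$. By Fact 2, this exception has probability at most $\Delta kbe^{-M_0}$.

Replacing $h^\star_v$ by $\bar h_v$ moves the single-node distribution by at most $2ke^{-M_0}$ in 1-norm. Adding $tu_v$ moves it by at most $|t|$. Therefore

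$$\mathbb E\,d(h',h^\star)\le\big(|t|+2k(1+\Delta b)e^{-M_0}\big)\,|U|.$$

Choose constants $t_0\in(0,1]$ and $M_0$ so that the right side is at most $\xi|U|/C_0$ whenever $|t|\le t_0$. For these $t$, the law of total variance, Lemma 2 and Equation 2 give

$$\begin{aligned}\frac{d^2}{dt^2}\Phi(h+tu,J)=\mathrm{Var}(u\cdot Y)&\ge\mathbb E\,\mathrm{Var}(u\cdot Y\mid Y_{-U})\\&\ge(L+2\gamma)\|u\|^2-2\xi|U|\;\ge\;(L+\gamma)\|u\|^2.\end{aligned}\tag{4}$$

*Comparing with the method.* The three inputs are $\theta_0\triangleq(h,J)$ and $\theta_\pm\triangleq(h\pm t_0u,J)$. Their node potentials are bounded by $M\triangleq M_0+\beta\Delta+1$. Integrating Equation 4 once and twice yields

$$u\cdot\big(m(\theta_+)-m(\theta_-)\big)\ge2t_0(L+\gamma)\|u\|^2,$$

$$\Phi(\theta_+)+\Phi(\theta_-)-2\Phi(\theta_0)\ge t_0^2(L+\gamma)\|u\|^2.$$

Since $\tilde m=\nabla_h\tilde\Phi$ is $L$-Lipschitz, the corresponding quantities for the method are at most $2t_0L\|u\|^2$ and $t_0^2L\|u\|^2$.

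By Cauchy–Schwarz, the marginal error is therefore at least $t_0^2\gamma^2\|u\|^2$ at $\theta_+$ or at $\theta_-$. The log-partition error is at least $t_0^2\gamma\|u\|^2/4$ at one of the three inputs. Finally, Equations 2 and 3 give $\|u\|^2\ge c_0\,\mathrm{del}(\kappa')/(\Delta+1)$. ■

## B Proofs of Lemmas 1 and 2

Both proofs use the fact that bounded susceptibility implies rapid mixing. For a set $S$ of nodes, define

$$D_S(q\|p)\triangleq\mathbb E_q\,D\big(q(Y_S\mid Y_{-S})\,\big\|\,p(Y_S\mid Y_{-S})\big).$$

**Lemma 3.** *For each $L>0$ there is a constant $A\ge1$ with the following property. If $\chi(W)\le L$, then for every input on $W$, every distribution $q$ and every function $g$,*

$$D(q\|p)\le A\sum_{v\in W}D_v(q\|p),\tag{5}$$

$$\mathrm{Var}(g)\le A\sum_{v\in W}\mathbb E\,\mathrm{Var}(g\mid Y_{-v}).\tag{6}$$

This is a variant of a theorem of Chen, Liu and Vigoda [9]. Their theorem assumes a lower bound on the marginals, which fails for arbitrary node potentials, so we give a proof in Appendix C.

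Color the submodel properly with $\Delta+1$ colors. A *sweep* has one round per color, in which the nodes of that color are resampled given their neighbors, using independent random seeds. Let $Y\sim p$, and let $Y'$ be the result of $\ell$ sweeps started from $Y$. Put

$$r\triangleq(\Delta+1)\ell,\qquad N\triangleq(\Delta+1)^{3r}.$$

Then $Y'_v$ depends only on the initial labels, seeds and potentials within distance $r$ of $v$. Every ball of radius $3r$ has at most $N$ nodes. All distances are measured in the submodel.

**Lemma 4.** *For all $L,\xi>0$ there is a constant $\ell$ such that, if $\chi(W)\le L$, then for every input on $W$ and every vector $u$,*

$$0\le\mathrm{Var}(u\cdot Y)-\mathbb E\,\mathrm{Var}(u\cdot Y'\mid Y)\le\xi\|u\|^2.$$

**Proof** Since $Y'\sim p$, the difference equals $\mathrm{Var}(\mathbb E[u\cdot Y'\mid Y])$. As $\mathrm{Var}(u\cdot Y)\le L\|u\|^2$, it suffices to show that a sweep contracts variances by a constant factor. We follow the proof of the detectability lemma in [3].

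Let $\Pi_vg\triangleq\mathbb E[g\mid Y_{-v}]$. These operators are orthogonal projections in $L^2(p)$, and those of nonadjacent nodes commute. A sweep acts on a function $g_0$ by $g_j\triangleq\Pi_{v_j}g_{j-1}$, for some ordering $v_1,\dots,v_s$ of $W$. Let $\epsilon_j\triangleq\|g_{j-1}-g_j\|_{L^2(p)}$, so that $\sum_j\epsilon_j^2=\mathrm{Var}(g_0)-\mathrm{Var}(g_s)$.

The norm $\|(I-\Pi_{v_i})g_j\|_{L^2(p)}$ is zero at $j=i$. A later step $j$ cannot increase it unless $v_j$ is adjacent to $v_i$, and in that case it increases by at most $\epsilon_j$. Equation 6 and Cauchy–Schwarz therefore give

$$\mathrm{Var}(g_s)\le A\sum_i\|(I-\Pi_{v_i})g_s\|_{L^2(p)}^2\le A\Delta^2\big(\mathrm{Var}(g_0)-\mathrm{Var}(g_s)\big).$$

Each sweep thus multiplies the variance by at most $A\Delta^2/(1+A\Delta^2)$. ■

**Proof** [Lemma 1] Replace $W$ by a subset that is minimal, under inclusion, subject to $\chi(W)>L_1\triangleq L+4\gamma$.

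*A minimal set has bounded susceptibility.* Fix an input, a node $v\in W$ and a unit vector $x$. By minimality, $\chi(W\setminus v)\le L_1$, so $\mathbb E\,\mathrm{Var}(x\cdot Y\mid Y_v)\le L_1$.

The conditional distributions of $Y_{-v}$ given two values of $Y_v$ have log-ratio at most $4\beta\Delta$. By Fact 4, the two conditional means of $Y$ are at squared distance at most $2+8\beta\Delta L_1$, where the $2$ accounts for node $v$. A variance is at most a quarter of the squared range, so $\mathrm{Var}(\mathbb E[x\cdot Y\mid Y_v])\le\frac12+2\beta\Delta L_1$. Hence

$$\chi(W)\le\bar L\triangleq(1+2\beta\Delta)L_1+\tfrac12.$$

*The covariance is nearly local.* Choose an input and a unit vector $x$ with $x^\top\Sigma x>L_1$. Take $\ell$ from Lemma 4 with parameters $\bar L$ and $\gamma$, and let $K\triangleq\mathbb E\,\mathrm{Cov}(Y'\mid Y)$. Then $x^\top Kx\ge L+3\gamma$.

If $v$ and $w$ are more than $2r$ apart, then $Y'_v$ and $Y'_w$ are independent given $Y$, so the block $K_{vw}$ vanishes. For all pairs, $|x_v^\top K_{vw}x_w|\le a_va_w$, where $a_v\triangleq\|x_v\|$.

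*Flattening the direction.* We group coordinates by magnitude, a device familiar from spectral graph theory [e.g., 4]. Let $R\triangleq N/\gamma$, and draw $s$ uniformly from $[0,R)$. Partition the nodes with $a_v>0$ into classes according to the value of $\lfloor(s+\log a_v)/R\rfloor$.

Two nodes fall in different classes with probability at most $|\log(a_v/a_w)|/R$. Also,

$$a_va_w\,|\log(a_v/a_w)|\le\tfrac12(a_v^2+a_w^2).$$

The terms of $x^\top Kx$ that join different classes therefore have expected total magnitude at most $N/R=\gamma$. So, for some $s$, the restrictions $x_I$ of $x$ to the classes satisfy

$$\sum_Ix_I^\top Kx_I\ge L+2\gamma=(L+2\gamma)\sum_I\|x_I\|^2.$$

Some class $I$ thus has $x_I^\top Kx_I\ge(L+2\gamma)\|x_I\|^2$. Let $u\triangleq x_I/\max_{v\in I}a_v$, so that $e^{-R}\le\|u_v\|\le1$ for all $v\in I$.

*Cutting out a submodel.* Let $U$ consist of the nodes of $W$ within distance $r$ of $I$. Then $\chi(U)\le\bar L$ and $|U|\le N|I|\le Ne^{2R}\|u\|^2$, so we may take $c_0\triangleq e^{-2R}/N$.

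Let $Y''$ be the result of the same sweeps, with the same seeds, when all updates outside $U$ are skipped. By induction, the two runs agree after $j$ rounds on all nodes within distance $r-j$ of $I$. Hence $u\cdot Y''=u\cdot Y'$. The modified sweeps preserve $p(\cdot\mid Y_{-U})$, so the law of total variance gives

$$\mathbb E\,\mathrm{Var}(u\cdot Y\mid Y_{-U})=\mathbb E\,\mathrm{Var}(u\cdot Y''\mid Y_{-U})\ge\mathbb E\,\mathrm{Var}(u\cdot Y''\mid Y)=u^\top Ku.$$

Some value of $Y_{-U}$ therefore gives conditional variance at least $(L+2\gamma)\|u\|^2$. By Fact 3, it defines the required input on $U$. ■

**Proof** [Lemma 2] Take $A$ from Lemma 3 with parameter $\bar L$, and $\ell$ from Lemma 4 with parameters $\bar L$ and $\xi/2$. Let $Q_h(y)\triangleq\mathrm{Var}(u\cdot Y'\mid Y=y)$, where the sweeps use node potentials $h$. Since $\|u\|^2\le|U|$, Lemma 4 gives

$$\big|\mathrm{Var}_h(u\cdot Y)-\mathrm{Var}_{h'}(u\cdot Y)\big|\le\tfrac\xi2|U|+\|Q_h-Q_{h'}\|_\infty+\big|\mathbb E_hQ_{h'}-\mathbb E_{h'}Q_{h'}\big|.\tag{7}$$

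The function $Q_h(y)$ is the sum of the terms $\mathrm{Cov}(u_v\cdot Y'_v,\,u_w\cdot Y'_w\mid Y=y)$ over ordered pairs at distance at most $2r$. Each term has magnitude at most $1$, and depends on $y$ and $h$ only within distance $3r$ of $v$. Thus any one node affects at most $N^2$ terms.

*Changing the sweeps.* Replace $h$ by $h'$ one node at a time. The change at node $z$ alters each of its $\ell$ updates by at most $b\|\lambda_z-\lambda'_z\|_1$ in total variation. A covariance of variables bounded by $1$ changes by at most six times the total variation distance. Hence

$$\|Q_h-Q_{h'}\|_\infty\le6N^2\ell b\;d(h,h').$$

*Changing the initial distribution.* Interpolate along $\lambda^s_v\triangleq(1-s)\lambda_v+s\lambda'_v$, using node potentials $\log\lambda^s_v$. Then

$$\frac d{ds}\mathbb E_sQ_{h'}=\mathrm{Cov}_s\Big(Q_{h'},\sum_v\phi_v(Y_v)\Big),\qquad\phi_v\triangleq\frac{\lambda'_v-\lambda_v}{\lambda^s_v}.$$

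Changing one label changes $Q_{h'}$ by at most $2N^2$, so Equation 6 gives $\mathrm{Var}_s(Q_{h'})\le AN^4|U|$. Next, $\lambda^s_v\ge\min\{s,1-s\}\,|\lambda'_v-\lambda_v|$ entrywise. Equation 6 and Fact 2 therefore give

$$\mathrm{Var}_s\Big(\sum_v\phi_v(Y_v)\Big)\le Ab\sum_{v,a}\frac{(\lambda'_v(a)-\lambda_v(a))^2}{\lambda^s_v(a)}\le\frac{Ab\,d(h,h')}{\min\{s,1-s\}}.$$

Apply Cauchy–Schwarz and integrate, using $\int_0^1\min\{s,1-s\}^{-1/2}\,ds<3$. The last term of Equation 7 is then at most

$$3AN^2\sqrt{b\,|U|\,d(h,h')}\le\tfrac\xi2|U|+\frac{9A^2N^4b}{2\xi}\,d(h,h').$$

Substituting both bounds into Equation 7 proves the lemma. ■

## C Proof of Lemma 3

We need two standard facts. For $v\in S$, let $S_v$ be the connected component of $v$ in the subgraph induced by $S$.

**Fact 5.** *Let $z\ge1$ and $s\le1/(2e\Delta z)$. If a random set $S$ satisfies $\Pr(R\subseteq S)\le s^{|R|}$ for all sets $R$, then $\mathbb E\big[z^{|S_v|}\mathbf 1_{v\in S}\big]\le1$.*

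Indeed, at most $(e\Delta)^j$ connected sets of size $j$ contain $v$ [5], so the expectation is at most $\sum_{j\ge1}2^{-j}$.

**Fact 6** ([6, 11]). *If $p$ is a product over blocks $X_1,X_2,\dots$ of nodes, then $D(q\|p)\le\sum_iD_{X_i}(q\|p)$. If $p'$ satisfies Equation 5 for all $q$ with constant $A$, and $\max(p/p')\le z\min(p/p')$, then $p$ satisfies it with constant $Az$.*

The proof has three steps. By Fact 3, each step applies with the same constants to every submodel of $W$.

*Step 1: functions with bounded differences.* Let $\delta_v(g)$ be the largest change in $g$ caused by changing the label of $v$. We claim that, for some constant $A_0$,

$$\mathrm{Var}(g)\le A_0\sum_v\delta_v(g)^2.\tag{8}$$

We use a localization process in the sense of [8], similar to the field dynamics of [7]. Let $s\triangleq1/(4e\Delta)$ and $\rho\triangleq s/(2kb)$. Call a label $a$ *common* at $v$ if $\lambda_v(a)\ge\rho$. Draw $Y\sim p$, and give each node an independent exponential clock of rate one. When the clock of $v$ rings, reveal $Y_v$ if it is common. Otherwise reveal nothing, not even the ring.

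Let $p_t$ be the posterior of $Y$ at time $t$. It is obtained from $p$ by conditioning on the revealed labels and lowering the potentials of the common labels at unrevealed nodes by $t$. Its covariance matrix therefore has norm at most $L$. By Cauchy–Schwarz,

$$\sum_{v,a}\mathrm{Cov}_t(g,\mathbf 1_{Y_v=a})^2\le L\,\mathrm{Var}_t(g).$$

A common label $a$ at an unrevealed node $v$ is revealed at rate $p_t(Y_v=a)$, which is at least $\rho e^{-t}/b$ by Fact 2. When this happens, the martingale $\mathbb E_tg$ jumps by $\mathrm{Cov}_t(g,\mathbf 1_{Y_v=a})/p_t(Y_v=a)$. It is differentiable between jumps. Summing rate times squared jump over these pairs $(v,a)$ gives

$$-\frac d{dt}\mathbb E\,\mathrm{Var}_t(g)=\frac d{dt}\mathbb E\big[(\mathbb E_tg)^2\big]\le\frac{Lbe^t}{\rho}\,\mathbb E\,\mathrm{Var}_t(g).$$

At time $t_1\triangleq\log(2/s)$, we obtain $\mathrm{Var}(g)\le A_0\,\mathbb E\,\mathrm{Var}_{t_1}(g)$, with $A_0\triangleq\exp(2Lb/(\rho s))$.

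Let $S$ be the set of nodes that are unrevealed at time $t_1$. Given all other labels and clocks, a node lies in $S$ with probability at most $e^{-t_1}+kb\rho=s$. Hence $\Pr(R\subseteq S)\le s^{|R|}$. The components $X$ of $S$ are independent under $p_{t_1}$, so the Efron–Stein inequality gives

$$\mathrm{Var}_{t_1}(g)\le\sum_X\Big(\sum_{v\in X}\delta_v(g)\Big)^2\le\sum_{v\in S}|S_v|\,\delta_v(g)^2.$$

Fact 5, with $z=2$, now proves Equation 8.

*Step 2: sums of single-node functions.* Let $f_v(Y_v)$ have mean zero and variance $\sigma_v^2$, and put $g_v\triangleq\mathbb E[f_v\mid Y_{-v}]$. The function $g_v$ depends only on the neighbors of $v$. By Fact 2, $|g_v|\le b^2\,\mathbb E|f_v|\le b^2\sigma_v$. Equation 8 therefore gives

$$\mathrm{Var}\Big(\sum_vg_v\Big)\le4A_0b^4\Delta^2\sum_v\sigma_v^2.$$

The variables $f_v-g_v$ have variances at most $\sigma_v^2$, and they are uncorrelated at distinct nonadjacent nodes. Their sum thus has variance at most $(\Delta+1)\sum_v\sigma_v^2$. With $\eta\triangleq2(\Delta+1)+8A_0b^4\Delta^2$, we conclude that, for every input and every $u$,

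$$u^\top\Sigma u\le\eta\sum_v\mathrm{Var}(u_v\cdot Y_v)\le\eta\sum_{v,a}m_v(a)\,u_v(a)^2.$$

As in [1], a bound of this kind for all node potentials implies a bound on entropies. Let $\tau$ be any vector of positive marginals, and let $x$ be a direction in which each $x_v$ sums to zero. By Fact 1, with $\Sigma$ evaluated at an input whose marginals are $\tau$,

$$x^\top\nabla^2F_J(\tau)\,x=\sup_u\big(2u\cdot x-u^\top\Sigma u\big)\ge\frac1\eta\sum_{v,a}\frac{x_v(a)^2}{\tau_v(a)}.$$

Hence $F_J(\tau)+\eta^{-1}\sum_vH(\tau_v)$ is convex. Comparing this function with its tangent plane at $m$, and applying the first inequality of Fact 4, gives

$$\sum_vD\big(q(Y_v)\,\|\,p(Y_v)\big)\le\eta\,D(q\|p).\tag{9}$$

By continuity, this holds even if some marginals of $q$ vanish.

*Step 3: breaking the graph into small components.* This step follows [9]. Let $S$ contain each node independently with probability $s$, and let $\psi(s)\triangleq\mathbb E\,D_S(q\|p)$. For $v\in S$, the chain rule gives

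$$D_S-D_{S\setminus v}=\mathbb E_q\,D\big(q(Y_v\mid Y_{-S})\,\big\|\,p(Y_v\mid Y_{-S})\big).$$

Applying Equation 9 conditionally on $Y_{-S}$, we find that

$$s\,\psi'(s)=\mathbb E\sum_{v\in S}\big(D_S-D_{S\setminus v}\big)\le\eta\,\psi(s).$$

Therefore $D(q\|p)=\psi(1)\le s^{-\eta}\psi(s)$.

Given $Y_{-S}$, the distribution $p$ is a product over the components $X$ of $S$. The density of each factor with respect to $\prod_{v\in X}\lambda_v$ varies by a factor of at most $b^{|X|}$. Fact 6 thus gives $D_S\le\sum_{v\in S}b^{|S_v|}D_v$. For $s=1/(2e\Delta b)$, Fact 5 yields $\psi(s)\le\sum_vD_v$.

This proves Equation 5 with $A\triangleq(2e\Delta b)^\eta$. Equation 6 follows by taking $q=\big(1+t(g-\mathbb Eg)\big)p$ and comparing the terms of order $t^2$ as $t\to0$. ■

## D Proofs of Propositions 1, 2 and 3

**Proof** [Proposition 1] Let $B$ attain $\mathrm{del}(\kappa)$, and let $\omega\triangleq2\beta\Delta|B|$. The pruned model has susceptibility at most $1/\kappa$, so $p^B$ satisfies Equation 5 with some constant $A$.

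Write $\mathrm{Ent}(f)\triangleq\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, with expectations under $p^B$. Apply Equation 5 to $q\propto e^{tg}p^B$, and bound each single-node term by Hoeffding's variance bound. This gives

$$\mathrm{Ent}(e^{tg})\le\frac{At^2}8\sum_v\delta_v(g)^2\;\mathbb Ee^{tg}.$$

Herbst's argument [6] then yields $\log\mathbb Ee^{g-\mathbb Eg}\le\frac A8\sum_v\delta_v(g)^2$.

Let $\hat Y$ be the vector of indicators of all node and edge states of the original graph, and let $\mu(q)\triangleq\mathbb E_q\hat Y$. For $g=x\cdot\hat Y$, we have $\sum_v\delta_v(g)^2\le4(\Delta+1)\|x\|^2$. Optimizing over $x$ in the inequality $D(q\|p^B)\ge\mathbb E_qg-\log\mathbb Ee^g$ gives

$$D(q\|p^B)\ge\kappa_0\,\|\mu(q)-\mu(p^B)\|^2,\qquad\kappa_0\triangleq\frac1{2A(\Delta+1)}.$$

Apply this to both $q$ and $p_\theta$. The triangle inequality and Equation 1 then give, for every $q$ and $\theta$,

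$$\frac{\kappa_0}2\|\mu(q)-\mu(\theta)\|^2\le D(q\|p_\theta)+2\omega.\tag{10}$$

Now define, with the infimum taken over all inputs,

$$\Psi(\tilde\mu)\triangleq\inf_{\theta'}\Big\{\Phi(\theta')-\theta'\cdot\tilde\mu-\frac{\kappa_0}2\|\tilde\mu-\mu(\theta')\|^2\Big\}.$$

This is finite on $\tilde{\mathcal M}$, because $\Phi(\theta')-\theta'\cdot\tilde\mu\ge-2\beta|E|$ there. The function $-\Psi$ is a supremum of continuous $\kappa_0$-strongly convex functions, so it is closed and $\kappa_0$-strongly convex.

Fix an input $\theta$. Taking $\theta'=\theta$ shows that, for all $\tilde\mu$,

$$\theta\cdot\tilde\mu+\Psi(\tilde\mu)\le\Phi(\theta)-\frac{\kappa_0}2\|\tilde\mu-\mu(\theta)\|^2.$$

At the true marginals, Equation 10 gives

$$\theta\cdot\mu(\theta)+\Psi(\mu(\theta))=\Phi(\theta)+\inf_{\theta'}\Big\{D(p_\theta\|p_{\theta'})-\frac{\kappa_0}2\|\mu(\theta)-\mu(\theta')\|^2\Big\}\ge\Phi(\theta)-2\omega.$$

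Hence $\Phi-2\omega\le\tilde\Phi\le\Phi$, and the maximizer satisfies $\|\tilde\mu(\theta)-\mu(\theta)\|^2\le4\omega/\kappa_0$. ■

**Proof** [Proposition 2] Suppose that $\chi(V)>1/\kappa'$. Let $\kappa''\triangleq(\kappa+\kappa')/2$ and $L\triangleq1/\kappa''$, and define $\gamma$ by $L+4\gamma=1/\kappa'$. Let $B$ attain $\mathrm{del}(\kappa'')$.

Lemma 1 gives a witness on a set $U$, and its image under any symmetry of the model is again a witness. A uniformly random symmetry sends each node to a uniformly random node. We may therefore assume that $|U\cap B|\le|U||B|/n$.

At every node of $U\cap B$, let the potential of the first label tend to infinity. In the limit, $\mathrm{Var}(u\cdot Y)$ is at most $\chi(U\setminus B)\|u\|^2\le L\|u\|^2$. Throughout, the distance $d$ from the original potentials is at most $2|U\cap B|$. Equation 2 and Lemma 2, with $\xi=\gamma c_0$, give

$$2\gamma c_0|U|\le\gamma c_0|U|+2C_0|U||B|/n.$$

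Thus $\mathrm{del}(\kappa'')\ge\gamma c_0n/(2C_0)$. The claim follows from Theorem 1(b), applied to the moduli $\kappa''<\kappa$. ■

**Proof** [Proposition 3] Take $c$ and $M$ from Theorem 1 with $\kappa'=\kappa/2$. By part (b), a set $B$ attaining $\mathrm{del}(\kappa/2)$ has size at most $\varepsilon/c$. Let $\omega\triangleq2\beta\Delta|B|$, and let $A$ be the constant of Lemma 3 for the pruned model.

The conditional log-probabilities of $Y_v$ under $p$ and $p^B$ differ by at most $2\beta$ times the number of dropped edges at $v$. Summed over $v$, these bounds total at most $2\omega$. Equations 1 and 5 therefore give, for every $q$,

$$D(q\|p)\le D(q\|p^B)+\omega\le A\sum_vD_v(q\|p)+(2A+1)\,\omega.\tag{11}$$

Equation 1 and Fact 6 also give

$$D(q\|p)\le Ae^{\omega}\sum_vD_v(q\|p).\tag{12}$$

Resampling node $v$ lowers $D(q\|p)$ by exactly $D_v(q\|p)$. Since relative entropy is convex in $q$,

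$$\frac d{dT}D(q_T\|p)\le-\sum_vD_v(q_T\|p).$$

Initially, $D(q_0\|p)\le2\beta|E|\le\beta\Delta n$. Integrating with Equation 12 proves the second claim. Integrating with Equation 11 gives

$$D(q_T\|p)\le(2A+1)\,\omega+\beta\Delta n\,e^{-T/A}.$$

Equation 10, applied with $\kappa/2$ in place of $\kappa$, converts this bound into the first claim. ■
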